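# Worst-Case Complexity of Randomized Active-Set Methods for Strictly Convex Quadratic Programs: a Loss Approximation Viewpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal pivoting solves a strictly convex quadratic program by guessing the support of the solution and correcting the guess where a sign is wrong. It can cycle, but it terminates with probability one when the corrections are chosen at random. We determine how long this can take. With $n$ variables, the worst-case expected number of iterations is $2^{\Theta(n\log n)}$ for Random Edge and $2^{\Theta(n^2)}$ for the random active set method. Both are therefore slower in the worst case than trying all supports. The lower bounds hold on one explicit family with condition number $O(n^2)$, and they survive inverse-polynomial perturbations. The random active set method remains exponential even at constant condition number. Our constructions can be interpreted through a viewpoint developed for continual learning, in which each past task is remembered only through a second-order Taylor expansion of its loss.

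## 1 Introduction

Strictly convex quadratic programs with nonnegativity constraints arise in least squares, matrix factorization and support vector machines. A popular way to solve them is *principal pivoting*, also called the infeasible or primal-dual active-set method (Júdice and Pires, 1994; Kunisch and Rendl, 2003). It guesses the support of the solution, solves a linear system, and corrects the guess at indices where a variable has the wrong sign. The method is usually fast, but it enforces no descent and can cycle.

Randomization is a simple remedy. *Random Edge* corrects one uniformly chosen index. The *random active set* method (RAS) of Gu and Gao (2021) corrects a random subset. Both terminate almost surely, and in experiments with thousands of variables RAS needs only a few dozen linear solves.

To our knowledge, no superpolynomial lower bound was known for either method on these programs. A polynomial upper bound would yield a randomized strongly polynomial algorithm for linear programming, through the reduction of Gärtner and Schurr (2006). Morris (2002) showed that Random Edge is slow on the larger class of P-matrix linear complementarity problems. However, his matrices are neither symmetric nor positive definite, and symmetry is known to restrict the combinatorics of pivoting (Gao et al., 2020).

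We settle the question and relate it to the loss approximation viewpoint that Yin et al. (2020) developed for continual learning. Their learner replaces each finished task by the second-order Taylor expansion of its loss at the end-of-task model. These surrogates can mislead it once the model has moved far. A guessed support is exactly such a list of surrogates, and a pivot is a revisit of one task. In these terms, our instances consist of tasks whose outdated surrogates keep the model moving. The results are as follows.

- **Random Edge** needs $\Omega((n/3)!)$ expected iterations on an explicit instance with condition number $O(n^2)$. So does every rule whose single-index corrections are unbiased. The worst case for Random Edge is $2^{\Theta(n\log n)}$.
- **RAS** has worst-case expected running time $2^{\Theta(n^2)}$, however its probabilities are adapted within their permitted range. We know of no earlier lower bound of this order, even for nonsymmetric matrices.
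- **Sweeps** through the indices in fresh random orders need $2^{\Theta(n\log n)}$ passes in the worst case. If one random order is reused, the method cycles forever on our instance with high probability.
- **Robustness.** These lower bounds persist under inverse-polynomial perturbations of the data. RAS needs $2^{\Omega(n)}$ iterations even when the condition number is bounded independently of $n$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for symmetric difference. Norms are Euclidean or operator norms. The all-ones vector is $\mathbf 1$ and the first unit vector is $e$.

## 2 Related Work

**Loss approximation.** Yin et al. (2020) unify regularization-based continual learning through per-task Taylor surrogates. They bound the resulting error in terms of the distance from the expansion points, and show that a surrogate gradient can point the wrong way. They consider neither revisits nor pivoting. Stored expansions are refreshed in Laplace propagation (Smola et al., 2003) and in incremental and stochastic Newton methods (Rodomanov and Kropotov, 2016; Kovalev et al., 2019). Correcting *all* wrong signs at once is known to be a semismooth Newton step (Hintermüller et al., 2002). Section 4 gives the task-by-task form of this correspondence.

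**Pivoting for quadratic programs.** Stickney and Watson (1978) found a symmetric positive definite instance with three variables on which pivoting can cycle; it is reproduced by Gao et al. (2020). It is the core of our construction, although random rules escape from it in constant expected time. Cycles of the method that corrects all signs (Curtis et al., 2015) and exponential examples for deterministic rules (Fathi, 1979) are also known. Wolfe's method is exponential as well (De Loera et al., 2020; see also Disser and Mosis, 2026), but it enforces descent and is a different algorithm. For RAS with probabilities in $[\sigma,1-\sigma]$, the termination proof of Gu and Gao (2021) gives the expected bound $K\sigma^{-nK}$, where $K$ is the longest run of a classical active-set method.

**Lower bounds for randomized pivoting.** The closest result is the bound $((n-1)/2)!$ of Morris (2002) for P-matrices. The general upper bound $(n+1)n^n$ is recorded by Foniok et al. (2009). Our exponent has a smaller constant than Morris's, but our bound holds for well-conditioned convex programs and for many more rules. Like Morris, we finish by comparison with a biased walk on the integers.

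Other lower bounds concern acyclic orientations of cubes (Matoušek and Szabó, 2006) and the simplex method (Friedmann et al., 2011). Acyclic processes never repeat a basis, and on acyclic cubes even random subset corrections take at most singly exponential time (Hansen et al., 2014). Gadgets that are completed one step at a time but can be undone at many places at once appear in Friedmann et al. (2011). We realize such gadgets, inside a feedback loop, with a symmetric positive definite matrix.

## 3 Problem Formulation

Given a symmetric positive definite $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem is
$$\min_{z\ge0}\ \tfrac12z^\top Mz+q^\top z .$$
With $w=Mz+q$, a point is optimal exactly when $z,w\ge0$ and $z^\top w=0$.

For $S\subseteq[n]$, the *basic solution* is the unique solution of $w=Mz+q$ with $w_i=0$ on $S$ and $z_i=0$ off $S$. An index $i$ is *bad* if $z_i<0$ or $w_i<0$. An iteration chooses a nonempty set $J$ of bad indices and *exchanges* it, replacing $S$ by $S\oplus J$. Let $T$ be the number of iterations until no index is bad. The two *standard starts* are $S=\emptyset$ and $S=[n]$. We study three kinds of rules.

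- **Unbiased rules.** Given the past, all singletons of bad indices have the same probability, possibly zero, of being $J$. Nothing is assumed about larger sets. Examples are Random Edge, uniformly random batches of any size, and exchanging all bad indices.
- **RAS with parameter $\sigma\in(0,1/2]$.** Each bad index joins $J$ independently, with a probability in $[\sigma,1-\sigma]$ that may depend on the index, the instance and the whole past. Empty draws are repeated and not counted. This is the generic method of Gu and Gao (2021) with zero tolerance.
- **Sweeps.** A sweep goes through a permutation of $[n]$ and exchanges each index that is bad when its turn comes. Here $T$ counts the sweeps begun.

No basic variable vanishes on the trajectories analyzed in our lower bounds, so conventions for ties do not affect them.

## 4 Pivoting Methods and Loss Approximation Viewpoint

Choose $0<\mu<\lambda_{\min}(M)$ and write $M=\Phi\Phi^\top+\mu I$, where the square matrix $\Phi$ has rows $\phi_i^\top$. Regard index $i$ as a task with a squared hinge loss:
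$$L_i(u)=\frac1{2\mu}\min\{0,\phi_i^\top u+q_i\}^2,\qquad F(u)=\tfrac12\|u\|^2+\sum_{i=1}^nL_i(u).$$
We call $\phi_i^\top u+q_i$ the *margin*. At a point of positive margin, the second-order Taylor expansion of $L_i$ is zero. At a point of negative margin, it is $Q_i(u)=(\phi_i^\top u+q_i)^2/(2\mu)$. A learner that stores one expansion per task is therefore described by the set $S$ of tasks for which it stores $Q_i$.

To *revisit* task $i$, the learner minimizes the sum of $\frac12\|u\|^2$, the true loss $L_i$, and the other tasks' surrogates. It then expands $L_i$ at the minimizer. This is the update of Yin et al. (2020), applied to a task that may have been seen before.

The outcome depends only on the margin of task $i$ at the model fitted to the other surrogates. We need this quantity for general systems $y=Ax+b$ in which $x^\top Ax>0$ for $x\ne0$, but $A$ need not be symmetric. Basic solutions and bad indices are defined as before, with $(x,y)$ in place of $(z,w)$. For $i\notin U$, set
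$$r_i(U)=b_i-A_{iU}A_{UU}^{-1}b_U,\qquad d_i(U)=A_{ii}-A_{iU}A_{UU}^{-1}A_{Ui}.$$

**Lemma 1.** *We have $d_i(U)>0$. The basic solution of $U$ has $y_i=r_i(U)$, and that of $U\cup\{i\}$ has $x_i=-r_i(U)/d_i(U)$. Hence $i$ is bad at $U$ exactly when $r_i(U)<0$, and bad at $U\cup\{i\}$ exactly when $r_i(U)>0$.*

**Proposition 1.** *Take $(A,b)=(M,q)$ and suppose that no $r_i(U)$ is zero. If $z$ is the basic solution of $S$, then $u_S=\Phi^\top z$ minimizes $\frac12\|u\|^2+\sum_{i\in S}Q_i(u)$. Revisiting task $i$ exchanges $i$ if it is bad and otherwise leaves $S$ unchanged. Re-expanding $L_i$ at $u_S$ has the same effect.*

Both statements are proved in Appendix A. This viewpoint can describe two operations on instances. One is to give tasks private parameters through which they pass on a violation (Section 5). The other is to split a task into copies whose surrogates are refreshed separately (Section 6).

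## 5 Complexity Analysis

Our question now reads: *if tasks are revisited at random, how long can some surrogate remain outdated?* The construction has three ingredients.

(i) **A cycle.** Three tasks can keep invalidating one another's surrogates.

(ii) **A slow response to violations.** We replace a task with margin $p$ by a chain of $N$ tasks. The chain has private parameters $v_1,\dots,v_{N-1}$, each with a weak regularizer $v_\ell^2/(2C)$. With $v_0=-p$ and $v_N=0$, task $\ell$ has margin $1+v_\ell-v_{\ell-1}$. Its quadratic surrogate ties $v_\ell$ to $v_{\ell-1}$. A violation therefore reaches task $\ell$ only when the first $\ell-1$ quadratic surrogates are stored.

(iii) **Fast undoing.** When the violation disappears, all quadratic surrogates in the chain become outdated together.

### 5.1 Hard Instance and Exact Condition for One-Step Update

Fix $N\ge2$, $n=3N$ and $C=10^5N$. Indices are pairs $(j,\ell)$, with *block* $j\in\{1,2,3\}$ taken modulo 3 and *position* $\ell\in[N]$. Let $\Lambda$ be the Laplacian of the path on $[N]$, so that $v^\top\Lambda v=\sum_{\ell<N}(v_\ell-v_{\ell+1})^2$. For $x_j,y_j\in\mathbb R^N$ and $\xi_j=x_{j,1}$, define the system $y=Ax+b$ by
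$$y_j=C\Lambda x_j+\mathbf 1+p_je,\qquad p=A_0\xi-C\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad A_0=\begin{pmatrix}5&2&-6\\2&1&2\\6&-2&1\end{pmatrix}.\tag{1}$$
The first equation lists the margins of the chain in (ii) in the limit $\mu\to0$, with $v_\ell=C(x_{j,\ell}-x_{j,\ell+1})$.

To obtain a symmetric matrix, swap the names of the variables in block 3: put $z=(x_1,x_2,y_3)$ and $w=(y_1,y_2,x_3)$. Then (1) becomes $w=Mz+q$ with
$$M=\begin{pmatrix}C\Lambda+41ee^\top&-10ee^\top&-6e\mathbf 1^\top\\-10ee^\top&C\Lambda+5ee^\top&2e\mathbf 1^\top\\-6\,\mathbf 1e^\top&2\,\mathbf 1e^\top&G\end{pmatrix},\qquad q=\begin{pmatrix}h-6(C-N)e\\h+2(C-N)e\\-Gh\end{pmatrix},\tag{2}$$
where $h=\mathbf 1-Ce$ and $G_{k\ell}=1+(\min\{k,\ell\}-1)/C$. Setting $N=1$ would give the Stickney–Watson matrix with two indices interchanged.

A set $S$ in (2) corresponds to $V=S\oplus(\text{block }3)$ in (1), and the two have the same bad indices. We call a block *full* in a set if the set contains all of its indices.

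**Theorem 1.** *(a) The matrix $M$ is symmetric positive definite with condition number $O(n^2)$. The entries of $CM$ and $Cq$ are integers of magnitude $O(n^2)$.*

*(b) In system (1), let $i=(j,\ell)\notin U$. Then $|r_i(U)|\ge1$. Moreover, $r_i(U)<0$ if and only if both of the following hold:*

- *(C1) $U$ contains $(j,1),\dots,(j,\ell-1)$.*
- *(C2) Block $j+1$ is not full in $U$, or block $j+2$ is full in $U$.*

The proof is in Appendix B. Together with Lemma 1, part (b) identifies the bad indices of all $2^n$ sets.

### 5.2 Convergence Analysis

The solution corresponds to all three blocks being full in $V$. From a standard start, exactly one bad index leads toward it at any time before termination. The number of bad indices leading away grows as the solution gets closer.

**Theorem 2 (lower bounds).** *On instance (2), from either standard start, the following hold for every integer $t\ge0$.*

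*(a) Every unbiased rule satisfies $\ \Pr(T\le t)\le(t+1)/N!$.*

*(b) RAS satisfies $\ \Pr(T\le t)\le(t+1)\,\sigma^{-2N}(1-\sigma)^{N(N+1)/2}$.*

*(c) Sweeps with independent uniform permutations satisfy $\Pr(T\le t)\le3t\,2^N/N!$. If one uniform permutation is reused in every sweep, then $\Pr(T<\infty)\le3\cdot2^N/N!$.*

Appendix C contains the proof. Matching upper bounds follow from the existence of short pivot paths, which was observed by Stickney and Watson (1978).

**Proposition 2 (upper bounds).** *For every instance and every start, $\mathbb E T\le n\cdot n!$ for Random Edge, $\mathbb E T\le n\sigma^{-n(n+1)/2}$ for RAS, and $\mathbb E T\le n!$ for sweeps with independent uniform permutations.*

See Appendix D. Dimensions not divisible by three are handled by adding decoupled variables that are never bad. The worst-case expected running times are therefore
$$2^{\Theta(n\log n)}\ \text{ for Random Edge and reshuffled sweeps},\qquad 2^{\Theta(n^2)}\ \text{ for RAS with any fixed }\sigma .$$

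The lower bounds also transfer back to learning. For $\mu=\lambda_{\min}(M)/2$, the objective $F$ is $1$-strongly convex and $O(n^2)$-smooth. By Proposition 1, the stochastic Newton method of Kovalev et al. (2019) is an unbiased rule for every batch size. Initializing its expansions at zero amounts to making the only available exchange from $S=\emptyset$. Since $\Phi$ is invertible, the method needs $\Omega(N!)$ expected steps to reach the minimizer of $F$.

## 6 Robustness Analysis

Hard instances for pivoting often rely on exponentially different scales. All margins in ours are polynomially related, so the bounds hold throughout a neighborhood of inverse-polynomial size.

**Proposition 3.** *For all sufficiently large $n$, changing each entry of $M$ and $q$ in (2) by at most $n^{-9}$ leaves the bad indices of every set unchanged. In particular, Theorem 2 continues to hold.*

The proof is in Appendix E. A second possible hope comes from the experiments of Gu and Gao (2021), where iteration counts depend on the condition number but hardly on the dimension. This behavior does not extend to the worst case.

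**Theorem 3 (bounded condition number).** *For every $\sigma\in(0,1/2]$ there are constants $\kappa,c>0$ and an integer $n_0$ with the following property. For every multiple $n$ of $n_0$, there is an instance with $n$ variables and condition number at most $\kappa$ on which RAS, from either standard start, satisfies*
$$\Pr(T\le t)\le n_0\,t\,\exp(-cn).$$

The proof, in Appendix F, keeps the chains at constant length and splits every task into many copies. The fractions of stored surrogates then follow a cycle that can be left only through a large deviation.

## 7 Conclusions

We have established the worst-case complexity of Random Edge, RAS and reshuffled sweeps on strictly convex quadratic programs, up to constant factors in the exponents. The results are asymptotic and do not conflict with the good practical behavior of these methods. We have not determined the constants in the exponents, or whether Random Edge is polynomial at bounded condition number. Least-index rules and methods that enforce descent are outside our analysis.

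# Appendix

## A Proof of Lemma 1 and Proposition 1

Define $v$ by $v_i=1$, $v_U=-A_{UU}^{-1}A_{Ui}$ and zeros elsewhere. Then $(Av)_U=0$, so
$$d_i(U)=v^\top Av>0,\qquad\|v\|\ge1.\tag{3}$$
If $y_U=0$ and $x$ is supported on $U\cup\{i\}$, eliminating $x_U$ gives $y_i=r_i(U)+d_i(U)x_i$. Setting $x_i=0$ or $y_i=0$ proves Lemma 1.

For Proposition 1, the vector of margins at $u_S$ is $\Phi\Phi^\top z+q=w-\mu z$. The gradient of the surrogate objective at $u_S$ is therefore $\Phi^\top z-\sum_{i\in S}z_i\phi_i=0$. The margin of task $i$ is $-\mu z_i$ on $S$ and $w_i$ off $S$. Hence re-expanding at $u_S$ changes its surrogate exactly when $i$ is bad.

For a revisit, put $U=S\setminus\{i\}$. If $r_i(U)>0$, then $L_i$ vanishes near $u_U$, so $u_U$ is the minimizer and the new surrogate is zero. If $r_i(U)<0$, the margin at $u_{U\cup\{i\}}$ is $\mu r_i(U)/d_i(U)<0$. Then $L_i=Q_i$ near that point, so it is the minimizer and the new surrogate is $Q_i$. Lemma 1 completes the proof. ∎

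## B Proof of Theorem 1

We use the following standard change of variables, proved in Appendix B.1.

**Lemma 2.** *Let $A=\begin{pmatrix}P&B\\-B^\top&D\end{pmatrix}$ with $P,D$ symmetric, and suppose that $x^\top Ax\ge\lambda\|x\|^2$ with $\lambda>0$. Partition vectors accordingly and put $z=(x',y'')$ and $w=(y',x'')$. Then $y=Ax+b$ is equivalent to $w=Mz+q$, where*
$$M=\begin{pmatrix}P+BD^{-1}B^\top&BD^{-1}\\D^{-1}B^\top&D^{-1}\end{pmatrix},\qquad q=\begin{pmatrix}b'-BD^{-1}b''\\-D^{-1}b''\end{pmatrix}.$$
*The matrix $M$ is symmetric positive definite, with condition number at most $(1+\|A\|^2)^2/\lambda^2$.*

**Part (a).** The symmetric part of $A_0$ has least eigenvalue $3-2\sqrt2>1/6$. The Frobenius norm gives $\|A_0\|^2\le115$. By Cauchy–Schwarz, every $v\in\mathbb R^N$ satisfies
$$\|v\|^2\le2N\left(v_1^2+Nv^\top\Lambda v\right).\tag{4}$$
Since $x^\top Ax=\xi^\top A_0\xi+C\sum_jx_j^\top\Lambda x_j$ and $b=(h,h,h)$, we obtain
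$$x^\top Ax\ge\frac{\|x\|^2}{12N},\qquad\|A\|\le5C,\qquad\|b\|\le2C .$$
In particular $\|A_{UU}^{-1}\|\le12N$. With (3), this gives bounds that we use later:
$$1/R\le d_i(U)\le R,\qquad|r_i(U)|\le R,\qquad R:=400NC^2.\tag{5}$$

Apply Lemma 2 with block 3 as the second part, so that $D=C\Lambda+ee^\top$. Direct multiplication gives $DG=I$ and $Ge=\mathbf 1$, which yields (2). The claim about the entries follows by inspection.

Put $t_\ell=\sum_{k\ge\ell}z_{3,k}$, and recall that $\xi_j=z_{j,1}$ for $j=1,2$. Then
$$z^\top Mz=\xi_1^2+(2\xi_1+\xi_2)^2+(t_1-6\xi_1+2\xi_2)^2+C\sum_{j=1}^2z_j^\top\Lambda z_j+\frac1C\sum_{\ell=2}^Nt_\ell^2 .$$
The first three terms are a fixed positive definite form in $(\xi_1,\xi_2,t_1)$. From (4) and $\|z_3\|^2\le4\sum_\ell t_\ell^2$, we get $\lambda_{\min}(M)=\Omega(1/N)$. From $\|\Lambda\|\le4$ and $t_\ell^2\le N\|z_3\|^2$, we get $\lambda_{\max}(M)=O(N)$.

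**Part (b).** Let $(x,y)$ be the basic solution of $U$, so that $r_i(U)=y_i$. We use the convention $x_{j,N+1}=x_{j,N}$.

*Step 1: runs that do not start at position 1.* Within a block, consider a maximal run of positions $s+1,\dots,s+m$ in $U$, with $s\ge1$. Call such a run *detached*. Omitting the block index, we have $x_s=0$ and $C(\Lambda x)_k=-1$ on the run. If $s+m<N$, we also have $x_{s+m+1}=0$. Proper principal submatrices of $\Lambda$ are nonsingular, and the unique solution is
$$Cx_{s+t}=\begin{cases}-t(m+1-t)/2,&s+m<N,\\-t(2m+1-t)/2,&s+m=N,\end{cases}\qquad t\in[m].$$
Thus $x\le0$ on a detached run, and its first entry satisfies $Cx_{s+1}\ge-m\ge-(N-s)$.

Suppose that (C1) fails. Then $\ell\ge2$, and each neighbor of position $\ell$ lies outside $U$ or in a detached run. Hence
$$y_i=1-C(x_{j,\ell-1}+x_{j,\ell+1})\ge1,$$
as claimed.

*Step 2: the first missing position.* Summing (1) over the first $s$ positions of any block $k$ gives
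$$\sum_{t\le s}y_{k,t}=C(x_{k,s}-x_{k,s+1})+s+p_k.\tag{6}$$
Suppose that (C1) holds. Then (6) gives $y_i=p_j+\ell-Cx_{j,\ell+1}$. The value $x_{j,\ell+1}$ is zero or the first entry of a detached run. Therefore
$$p_j+1\le y_i\le p_j+N.\tag{7}$$

*Step 3: reduction to three variables.* Let $\mathcal F$ be the set of full blocks, and note that $j\notin\mathcal F$. For $k\in\mathcal F$, equation (6) with $s=N$ gives $p_k=-N$. For $k\notin\mathcal F$, let $a+1$ be the first missing position of block $k$. Summing (6) over $s=1,\dots,a$ gives $C\xi_k+a(a+1)/2+ap_k=0$. Hence $|\xi_k|\le N+10^{-5}|p_k|$.

Let $(\xi^\circ,p^\circ)$ solve $p^\circ=A_0\xi^\circ-C\mathbf 1$ with $p^\circ=0$ on $\mathcal F$ and $\xi^\circ=0$ off $\mathcal F$. The values of $p_j^\circ/C$ are as follows.

| | $\mathcal F=\emptyset$ | $\mathcal F=\{j+1\}$ | $\mathcal F=\{j+2\}$ | $\mathcal F=\{j+1,j+2\}$ |
|---|---|---|---|---|
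| $j=1$ | $-1$ | $1$ | $-7$ | $-5$ |
| $j=2$ | $-1$ | $1$ | $-3/5$ | $-29/41$ |
| $j=3$ | $-1$ | $1/5$ | $-3$ | $-13$ |

In the last column, $\xi^\circ/C$ equals $(0,-\frac15,\frac35)$, $(\frac7{41},0,-\frac1{41})$ and $(-1,3,0)$, respectively. The table shows that $p_j^\circ<0$ exactly when (C2) holds. It also gives $|p_j^\circ|\ge C/5=20000N$ and $\|p^\circ\|\le13C$.

Put $\Delta\xi=\xi-\xi^\circ$ and $\Delta p=p-p^\circ=A_0\Delta\xi$. Define $\delta_k=\Delta p_k$ on $\mathcal F$ and $\delta_k=\Delta\xi_k$ off $\mathcal F$. In both cases $|\delta_k|\le N+10^{-5}|p_k|$, so
$$\|\delta\|\le2N+10^{-5}(13C+\|\Delta p\|)=15N+10^{-5}\|\Delta p\| .$$
Each product $\Delta\xi_k\Delta p_k$ has $\delta_k$ as one of its factors. Consequently,
$$\tfrac16\|\Delta\xi\|^2\le\Delta\xi^\top\Delta p\le\|\delta\|\sqrt{\|\Delta\xi\|^2+\|\Delta p\|^2}\le11\|\delta\|\,\|\Delta\xi\| .$$
It follows that $\|\Delta p\|\le11\|\Delta\xi\|\le726\|\delta\|$, and hence $\|\Delta p\|\le11000N$. By (7), $y_i$ has the sign of $p_j^\circ$ and $|y_i|\ge8000N$. ∎

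### B.1 Proof of Lemma 2

The second block equation gives $x''=D^{-1}(y''+B^\top x'-b'')$. Substituting this into the first gives the stated $M$ and $q$, and $M$ is symmetric.

Let $z$ be a unit eigenvector of $M$ with eigenvalue $\theta$. Taking $b=0$, the pair $(z,Mz)$ arises from a pair $(x,Ax)$ by swapping corresponding coordinates. Therefore
$$\theta=x^\top Ax\ge\lambda\|x\|^2,\qquad1+\theta^2=\|x\|^2+\|Ax\|^2\le(1+\|A\|^2)\|x\|^2 .$$
With $\gamma=\lambda/(1+\|A\|^2)$ we get $\theta\ge\gamma(1+\theta^2)$, so $\gamma\le\theta\le1/\gamma$. ∎

## C Proof of Theorem 2

We work with the sets $V$ of system (1). Say that $V$ has *type $j$* if block $j+1$ is full and block $j+2$ is not. A set with one or two full blocks has exactly one type. The start $S=\emptyset$ gives $V=$ block 3, of type 2. The start $S=[n]$ gives the union of blocks 1 and 2, of type 1.

By Lemma 1 and Theorem 1(b), a set of type $j$ has the following bad indices.

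- In block $j$, exactly the indices in $V$ are bad, because (C2) fails.
- In block $j+1$, no index is bad.
- In block $j+2$, the first missing position is bad, and so are the later positions that belong to $V$. No other position is bad.

Any exchange leaves block $j+1$ full. Hence the next set either has a type or contains all indices. Every set with a type has a bad index, so termination requires $|V|=3N$.

Let $X=|V|-2N+1$. Initially $X\le1$, and termination requires $X=N+1$. A set of type $j$ has at most $2N-1$ elements outside block $j$. Thus, before termination,
$$\text{exactly one bad index lies outside }V,\text{ and at least }X\text{ bad indices lie in }V.\tag{8}$$
In particular, $X$ rises by at most one per iteration. It rises only if $J$ consists of the outside index alone. The next lemma is proved in Appendix C.1.

**Lemma 3.** *Let $X_t$ be an integer process with $X_0\le1$ and $X_{t+1}\le X_t+1$, stopped when it reaches $N+1$. Suppose that there are $\theta_1,\dots,\theta_N>0$ such that, given any past with $X_t=k\in[N]$,*
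$$\Pr(X_{t+1}>k)\le\theta_k\Pr(X_{t+1}<k).$$
*Then $\Pr(X_t=N+1)\le(t+1)\,\theta_1\cdots\theta_N$.*

**Part (a).** At $X=k$, statement (8) gives at least $k$ singletons that lower $X$. Each is as likely as the only exchange that raises it. Apply Lemma 3 with $\theta_k=1/k$.

**Part (b).** At $X=k\ge1$, a draw raises $X$ only if it omits all bad indices in $V$. This has probability at most $(1-\sigma)^k$. A draw lowers $X$ if it includes a fixed bad index in $V$ and omits the outside index. This has probability at least $\sigma^2$.

Thus the inequality of Lemma 3 holds for every draw, with $\theta_k=(1-\sigma)^k/\sigma^2$. Empty draws do not change $V$. Summing over the number of preceding empty draws gives the same inequality for the iteration, and Lemma 3 applies.

**Part (c).** A *phase* is a maximal period with the same type $j$. It ends when block $j+2$ becomes full. Call the phase *clean* if block $j+2$ is empty at its beginning. The first phase is clean for both standard starts.

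During a clean phase, the positions of block $j+2$ enter in the order $1,\dots,N$, and none leaves. If the phase contains a whole sweep, that sweep empties block $j$, which then stays empty until the phase ends. The next phase therefore exists, has type $j+1$, and is clean.

Termination thus requires a clean phase whose $N$ entries occur within two consecutive sweeps, say $s$ and $s+1$. For some $0\le a\le N$, positions $1,\dots,a$ of that block must appear in order in sweep $s$. Positions $a+1,\dots,N$ must appear in order in sweep $s+1$. For a fixed block and a fixed $s$, this has probability at most
$$\sum_{a=0}^N\frac1{a!\,(N-a)!}=\frac{2^N}{N!}.$$
A union bound over the three blocks and $s\le t$ proves the first claim.

If the permutation is reused, the event does not depend on $s$. The estimate still holds, because the relative orders of disjoint sets in a uniform permutation are independent. This proves the second claim. ∎

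### C.1 Proof of Lemma 3

Define a nondecreasing function by $f(k)=0$ for $k\le0$, $f(1)=1$, and
$$f(k+1)-f(k)=(\theta_1\cdots\theta_k)^{-1},\qquad k\in[N].$$
At $X_t=k\in[N]$, the conditional expected change of $f$ is at most
$$\frac{\Pr(X_{t+1}>k)}{\theta_1\cdots\theta_k}-\frac{\Pr(X_{t+1}<k)}{\theta_1\cdots\theta_{k-1}}\le0 .$$
At $X_t\le0$ it is at most 1. Hence $\mathbb Ef(X_t)\le t+1$. Since $f(N+1)\ge(\theta_1\cdots\theta_N)^{-1}$, Markov's inequality gives the claim. ∎

## D Proof of Proposition 2

Let $(z^*,w^*)$ be the optimal pair and $S^*$ the support of $z^*$. If $S$ has a bad index, then $z\ne z^*$, so
$$0<(z-z^*)^\top M(z-z^*)=-z^\top w^*-w^\top z^* .$$
Some $i$ therefore satisfies $z_i<0<w_i^*$ or $w_i<0<z_i^*$. In either case, $i$ is bad and lies in $S\oplus S^*$.

Let $k=|S\oplus S^*|$. At most $n-k$ bad indices lie outside $S\oplus S^*$. Random Edge thus lowers $k$ with probability at least $1/(n-k+1)$. RAS lowers $k$ with probability at least $\sigma^{n-k+1}$, by including $i$ and omitting those indices.

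Multiplying over $k\le n$, the two methods terminate within $n$ iterations with probability at least $1/n!$ and $\sigma^{n(n+1)/2}$, respectively, whatever the past. This gives the first two bounds.

Repeatedly choosing such an $i$ also gives a terminating sequence of distinct indices. A sweep begins with this sequence with probability at least $1/n!$, which gives the third bound. ∎

## E Proof of Proposition 3

Systems (1) and (2) have the same basic variables. By Lemma 1, Theorem 1(b) and (5), each has magnitude at least $1/R=\Omega(n^{-3})$.

From (2) and Appendix B, we have $\|M_{SS}^{-1}\|=O(n)$, $\|M\|=O(n)$ and $\|q\|=O(n^{3/2})$. Every basic solution thus has $\|z\|=O(n^{5/2})$. The perturbations $\Delta M$ and $\Delta q$ have norm at most $n^{-8}$, so $\|(M+\Delta M)_{SS}^{-1}\|=O(n)$ for large $n$. The change in $z_S$ is
$$-(M+\Delta M)_{SS}^{-1}(\Delta q+\Delta M\,z)_S,$$
which has norm $O(n^{-9/2})$. The change in $w$ then has norm $O(n^{-7/2})$. For large $n$, no basic variable changes sign. ∎

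## F Proof of Theorem 3

**Construction.** Start from system (1), with $R$ as in (5), and put
$$\varepsilon=\frac1{7NR^2},\qquad\mu=\frac{\sigma\varepsilon}2,\qquad\eta=\varepsilon\mu .$$
Since $1/\eta$ is polynomial in $N$, we can fix $N=N(\sigma)$ so that $(1-\sigma/2)^N\le\eta$. Let $n_0=3N$ and $n=n_0m$. Give every index $i$ of (1) copies $(i,a)$, $a\in[m]$, and define
$$y_{i,a}=s_i+\mu x_{i,a},\qquad s=A\bar x+b,\qquad\bar x_i=\frac1m\sum_{a=1}^mx_{i,a}.$$
The matrix of this system is $A\otimes(\mathbf 1\mathbf 1^\top/m)+\mu I$. Its norm is at most $5C+1$, and its quadratic form is at least $\mu\|x\|^2$. It has the form required by Lemma 2, with the copies of block 3 as the second part. That lemma yields an equivalent symmetric positive definite instance whose condition number is bounded in terms of $\sigma$ alone.

Let $\alpha_i$ be the fraction of copies of $i$ in the current set $V$. A copy in $V$ has $x_{i,a}=-s_i/\mu$, and a copy outside $V$ has $y_{i,a}=s_i$. If $s_i<0$, the bad copies are exactly those outside $V$. If $s_i>0$, they are exactly those in $V$.

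Call $i$ *high* if $\alpha_i\ge\sigma/2$ and *low* if $\alpha_i\le\eta$. The following lemma is proved in Appendix F.1.

**Lemma 4.** *Suppose that $r_i(U)$ has the same sign for all sets $U\not\ni i$ that contain every high index other than $i$ and no low index. Then $s_i$ has that sign.*

**The cycle.** For $0\le k<N$, say that the state is in *stage $(j,k)$* if:

- all of block $j+1$ is high;
- positions $1,\dots,k$ of block $j+2$ are high, and its other positions are low;
- $\alpha_i\le\max\{\eta,(1-\sigma/2)^k\}$ throughout block $j$.

The standard starts are in stages $(2,0)$ and $(1,0)$. In stage $(j,k)$, Lemma 4 and Theorem 1(b) give $s_i<0$ on block $j+1$ and on positions $1,\dots,k+1$ of block $j+2$. They give $s_i>0$ everywhere else. In particular, index $(j+2,k+1)$ has at least $(1-\eta)m\ge\eta m$ bad copies, so the method has not terminated.

Call a draw *typical* if, for every index with at least $\eta m$ bad copies, it selects at least a fraction $\sigma/2$ of them. By the Chernoff bound, a draw is atypical with conditional probability at most $3N\exp(-\sigma\eta m/8)$. A typical draw is nonempty and has the following effects.

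- High indices in blocks $j+1$ and $j+2$ stay high.
- Position $k+1$ of block $j+2$ becomes high, since $\alpha+(1-\alpha)\sigma/2\ge\sigma/2$. Later positions stay low.
- In block $j$, no fraction increases, and every fraction above $\eta$ is multiplied by at most $1-\sigma/2$.

If $k+1<N$, the new state is in stage $(j,k+1)$. If $k+1=N$, all of block $j+2$ is high, and all of block $j$ is low by the choice of $N$. The new state is then in stage $(j+1,0)$.

Termination within $t$ iterations therefore requires an atypical draw among the first $t$. A union bound proves the theorem with $c=\sigma\eta/(24N)$. ∎

### F.1 Proof of Lemma 4

Let $W=\operatorname{diag}(\alpha_k/\mu)$. Then $\bar x=-Ws$, so $(I+AW)s=b$. Define the nonnegative weights
$$\omega(U)=\det(A_{UU})\prod_{k\in U}\frac{\alpha_k}\mu,\qquad\omega(\emptyset)=1 .$$
Apply Cramer's rule and expand both determinants multilinearly in their columns. By the Schur complement formula,
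$$s_i=\frac{\sum_{U\not\ni i}\omega(U)\,r_i(U)}{\sum_U\omega(U)} .$$
Thus $s_i$ has the sign of $\mathbb E\,r_i(U)$, where $U\not\ni i$ is drawn with probability proportional to $\omega(U)$.

For $k\notin U$, we have $\omega(U\cup\{k\})=\omega(U)\,d_k(U)\,\alpha_k/\mu$. By (5), the factor $d_k(U)\alpha_k/\mu$ is at least $1/(R\varepsilon)$ if $k$ is high, and at most $R\varepsilon$ if $k$ is low. Hence each high index $k\ne i$ is absent from $U$ with probability at most $R\varepsilon$, and each low index is present with probability at most $R\varepsilon$.

With probability at least $1-3NR\varepsilon$, the set $U$ is therefore of the kind in the hypothesis. On this event, $r_i(U)$ has the stated sign and magnitude at least 1. Otherwise its magnitude is at most $R$. Since
$$1-3NR\varepsilon-3NR^2\varepsilon\ge\tfrac17>0,$$
the expectation has the stated sign. ∎
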